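# Simultaneous Loss Estimation for a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Frobenius loss of estimators that shrink the singular values of an $n\times m$ normal observation ($n\ge m$) with independent entries of variance one. We give closed-form confidence intervals that cover the losses of all such estimators simultaneously, in finite samples and for every mean matrix. They therefore remain valid when a rank or a threshold is chosen after looking at the data. Suppose that the amounts subtracted from the ordered singular values have total variation at most $T$. Then, at a fixed confidence level, the intervals have length $O(\sqrt{nm}+T\sqrt m\log 2m)$ with high probability, and the root mean squared error of their centers satisfies the same bound. The latter rate is minimax up to the logarithm. We also show that some unbounded factor is unavoidable. For square matrices, the loss of a reduced-rank estimator that keeps a fixed proportion $\beta\in(0,1)$ of the singular values cannot be estimated with root mean squared error $O(m)$, uniformly over mean matrices of operator norm at most $3\sqrt m$.

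## 1 Introduction

Suppose that we observe $X=M+Z\in\mathbb R^{n\times m}$, where $n\ge m$, the matrix $M$ is unknown, and the entries of $Z$ are independent standard normal variables. Write the singular value decomposition as $X=\sum_{i=1}^m\sigma_iu_iv_i^\top$, where $\sigma_1>\dots>\sigma_m>0$ almost surely. For $s\in\mathbb R^m$, define an estimate of $M$ and its Frobenius loss by

$$\hat M_s=\sum_{i=1}^m(\sigma_i-s_i)u_iv_i^\top,\qquad L(s)=\|\hat M_s-M\|_{\rm F}^2. \tag{1}$$

The Efron–Morris estimator, reduced-rank estimators, and hard and soft thresholding are obtained by letting $s$ depend on $\sigma=(\sigma_1,\dots,\sigma_m)$.

Extending the work of Johnstone (1988) on mean vectors, Matsuda and Strawderman (2017) derived the unbiased estimator of $L(s)$ and studied corrections to it. They treat one rule $s=s(\sigma)$ at a time. The rule must be specified in advance, and $s_i$ must be absolutely continuous in $\sigma_i$. In practice, however, one often looks at the singular values first and then decides how many to keep. This suggests the following question. *Can the whole function $s\mapsto L(s)$ be estimated from one observation, with error bounds and without assumptions on $M$?*

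Several parts of this problem have been studied. Unbiased loss estimators for spectral rules were also given by Candès et al. (2013) and Mukherjee et al. (2015). Hansen (2018) pointed out that Stein's lemma fails for hard thresholding, and Yang et al. (2026) worked with a smooth surrogate. Tibshirani and Rosset (2019) studied the bias caused by tuning. Bellec and Zhang (2021) obtained the mean squared error of the unbiased loss estimator, and confidence regions, for estimators with square integrable gradient. Nadakuditi (2014) estimated the denoising error in fixed-rank asymptotics, and Carpentier et al. (2019) built Frobenius confidence sets in trace regression by sample splitting.

Two earlier ideas are closest to ours. Beran and Dümbgen (1998) estimated risks uniformly over shrinkage factors of bounded variation, in a basis that does not depend on the data. Choi et al. (2017) conditioned on the singular vectors to obtain an exact interval for a single coefficient $u_i^\top Mv_i$, and Perry et al. (2024) extended this method to account for a specified selection rule. To our knowledge, simultaneous finite-sample inference on the losses (1) has not been considered.

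We answer the question affirmatively. The accuracy is governed by the total variation

$${\rm TV}(s)=\sum_{k=1}^m|s_k-s_{k+1}|,\qquad s_{m+1}=0.$$

We construct a loss estimator $\lambda(s)$ that satisfies

$$\Big({\rm E}_M\sup_{{\rm TV}(s)\le T}(\lambda(s)-L(s))^2\Big)^{1/2}\le\sqrt{2nm}+CT\sqrt m\log 2m \tag{2}$$

for every $M$ and $T$, together with simultaneous confidence intervals whose constants are explicit. Throughout, $C$ denotes an absolute constant whose value may change. Thresholding at any data-dependent level of order at most $\sqrt n$ has $T=O(\sqrt n)$, so its loss is estimated to within $O(\sqrt{nm}\log 2m)$.

Section 2 collects known results. Section 3 constructs the confidence intervals. Section 4 bounds their length, proves (2), and treats reduced-rank and thresholding estimators. Section 5 gives lower bounds, and Section 6 contains concluding remarks.

## 2 Preliminaries

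### 2.1 Loss of singular value shrinkage estimators

Put $b_i=u_i^\top Zv_i$ and $B_k=b_1+\dots+b_k$. Expanding (1) and summing by parts gives

$$L(s)=\|Z\|_{\rm F}^2+\|s\|^2-2\sum_{k=1}^m(s_k-s_{k+1})B_k. \tag{3}$$

Thus, all the losses are determined by $\|Z\|_{\rm F}^2$ and the partial sums $B_1,\dots,B_m$.

Let $U=(u_1,\dots,u_m)$, $V=(v_1,\dots,v_m)$ and $a_i=u_i^\top Mv_i=\sigma_i-b_i$. The Jacobian of the singular value decomposition (James, 1954; Matsuda and Strawderman, 2017, Section 3) shows that, given $(U,V)$, the density of $\sigma$ on $\{\sigma_1>\dots>\sigma_m>0\}$ is proportional to

$$\exp\Big(\Psi(\sigma)-\tfrac12\|\sigma\|^2+\sum_ia_i\sigma_i\Big), \tag{4}$$

where

$$\Psi(\sigma)=(n-m)\sum_i\log\sigma_i+\sum_{i<j}\{\log(\sigma_i-\sigma_j)+\log(\sigma_i+\sigma_j)\}.$$

Define $D_k=\sum_{i\le k}\partial\Psi/\partial\sigma_i$, that is,

$$D_k=\sum_{i\le k}\frac{n-m}{\sigma_i}+\sum_{i<j\le k}\frac2{\sigma_i+\sigma_j}+\sum_{i\le k<j}\Big(\frac1{\sigma_i-\sigma_j}+\frac1{\sigma_i+\sigma_j}\Big).$$

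In this notation, the unbiased loss estimator in Corollary 1 of Matsuda and Strawderman (2017) reads

$$\lambda^{\rm U}=nm+\|s\|^2-2\sum_{k=1}^m(s_k-s_{k+1})D_k-2\sum_{i=1}^m\frac{\partial s_i}{\partial\sigma_i}. \tag{5}$$

Only the last term depends on how $s$ was chosen. Our estimator omits this term and modifies $D_k$ when $\sigma_k$ is close to $\sigma_{k+1}$.

### 2.2 Gaussian inequalities

We write $\|\cdot\|_{\rm op}$ for the operator norm.

**Lemma 1.** (Laurent and Massart, 2000) *If $Q\sim\chi^2_p$ and $z>0$, then ${\rm P}(|Q-p|>2\sqrt{pz}+2z)\le2e^{-z}$.*

**Lemma 2.** (Davidson and Szarek, 2001) *Let $G$ be a $p\times m$ matrix of independent standard normal variables and let $x>0$. Each of the events*

$$\|G\|_{\rm op}>\sqrt p+\sqrt m+\sqrt{2x},\qquad\min_{\|v\|=1}\|Gv\|<\sqrt p-\sqrt m-\sqrt{2x}$$

*has probability at most $e^{-x}$.*

We also need a small ball bound. If $Y\sim{\rm N}_p(\mu,I_p)$, then ${\rm E}e^{-t\|Y\|^2}\le(1+2t)^{-p/2}$ for $t>0$. Markov's inequality with $1+2t=e^3$ gives

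$${\rm P}(\|Y\|^2\le e^{-3}p)\le e^{-p}\quad\text{for every }\mu. \tag{6}$$

## 3 Simultaneous confidence intervals for the loss

In this section, we derive two bounds, one for the partial sums $B_k$ and one for the individual terms $b_i$. We then combine them.

### 3.1 Partial sums

Let $\gamma_k=\sigma_k-\sigma_{k+1}$, where $\sigma_{m+1}=0$, and put

$$H_k=k+\sum_{i\le k}\frac{n-m}{\sigma_i^2}+\sum_{i<j\le k}\frac4{(\sigma_i+\sigma_j)^2}+\sum_{i\le k<j}\Big(\frac1{(\sigma_i-\sigma_j)^2}+\frac1{(\sigma_i+\sigma_j)^2}\Big),$$

$$w_k(x)=\sqrt{2H_kx}+\frac x{\gamma_k}.$$

We set $B_0=D_0=w_0(x)=0$. Like Choi et al. (2017), we condition on the singular vectors. However, we let the largest $k$ singular values move together.

**Lemma 3.** *For every $M$, $1\le k\le m$ and $x>0$,*

$${\rm P}_M(|D_k-B_k|>w_k(x))\le e^{-x}.$$

*Proof.* Condition on $U$, $V$ and the gaps $\gamma_j$ with $j\ne k$. Increasing $\gamma_k$ by $t$ replaces $\sigma$ by $\sigma+t1_k$, where $1_k$ has ones in its first $k$ coordinates and zeros elsewhere. By (4), the conditional density $p$ of $\gamma_k$ is smooth, positive and log-concave on $(0,\infty)$, and

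$$\log\frac{p(\gamma_k+t)}{p(\gamma_k)}=\Psi(\sigma+t1_k)-\Psi(\sigma)-\frac{kt^2}2-tB_k\qquad(t>-\gamma_k). \tag{7}$$

A log-concave density on the line satisfies

$${\rm P}(p(\gamma_k)\ge\varepsilon\sup p)\ge1-\varepsilon\qquad(0<\varepsilon<1);$$

see Lovász and Vempala (2007). To verify this, let $I$ be the composition of $p$ with its quantile function. Then $I'$ is the composition of $(\log p)'$ with the quantile function, so $I$ is concave and nonnegative on $(0,1)$. For each $u\in(0,1)$, it follows that $I\ge\varepsilon I(u)$ on the interval $(\varepsilon u,\varepsilon u+1-\varepsilon)$. Letting $I(u)\uparrow\sup p$ gives the claim. Hence, with probability at least $1-e^{-x}$, the right side of (7) is at most $x$ for all $t>-\gamma_k$.

By the definition of $\Psi$, we can write $\Psi(\sigma+t1_k)-\Psi(\sigma)=\sum_\nu\log(1+c_\nu t)$, where

$$0<c_\nu\le1/\gamma_k,\qquad\sum_\nu c_\nu=D_k,\qquad\sum_\nu c_\nu^2=H_k-k.$$

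Since $\log(1+y)\ge y-y^2/\{2(1-|y|)\}$ for $|y|<1$, on the above event we have

$$t(D_k-B_k)\le x+\frac{H_kt^2}{2(1-|t|/\gamma_k)}\qquad(|t|<\gamma_k).$$

Taking both signs of $t$ with $1/|t|=1/\gamma_k+\sqrt{H_k/(2x)}$ yields $|D_k-B_k|\le w_k(x)$. □

### 3.2 Individual terms

Lemma 3 is uninformative when $\gamma_k$ is very small. The next bound does not involve the gaps. Let

$$f(t)=\min\Big(t,\frac{n-m}t\Big),\qquad\rho(x)=4\sqrt m+3\sqrt{2x}.$$

**Lemma 4.** *For every $M$ and $x>0$,*

$${\rm P}_M\Big(\max_i|b_i-f(\sigma_i)|>\rho(x)\Big)\le3e^{-x}.$$

*Proof.* After a fixed orthogonal transformation from the left, we may assume that the last $n-m$ rows of $M$ vanish. Split $Z$ into its first $m$ rows $Z_1$ and its remaining rows $Z_2$, and split $u_i$ into $u_i'$ and $u_i''$ accordingly. The equation $Xv_i=\sigma_iu_i$ gives $Z_2v_i=\sigma_iu_i''$. Therefore

$$b_i=u_i'^\top Z_1v_i+\frac{t_i^2}{\sigma_i},\qquad t_i=\|Z_2v_i\|\le\sigma_i,$$

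where $t_i=0$ if $n=m$. By Lemma 2, with probability at least $1-3e^{-x}$,

$$\|Z_1\|_{\rm op}\le2\sqrt m+\sqrt{2x},\qquad\max_i|t_i-\sqrt{n-m}|\le\sqrt m+\sqrt{2x}.$$

Put $t_i^*=\min(\sigma_i,\sqrt{n-m})$, so that $f(\sigma_i)=t_i^{*2}/\sigma_i$. We have $|t_i-t_i^*|\le|t_i-\sqrt{n-m}|$ and $t_i+t_i^*\le2\sigma_i$. Thus $|t_i^2/\sigma_i-f(\sigma_i)|\le2(\sqrt m+\sqrt{2x})$, and the result follows. □

### 3.3 Construction of the intervals

To estimate $B_k$, we apply Lemma 3 at a nearby index where it is accurate, and apply Lemma 4 to the terms in between. For $x>0$, define

$$W_k(x)=\min_{0\le j\le m}\{w_j(x)+|k-j|\rho(x)\}.$$

Let $j(k)$ be the smallest minimizer and put

$$\hat B_k=D_{j(k)}+\sum_{i\le k}f(\sigma_i)-\sum_{i\le j(k)}f(\sigma_i).$$

Our loss estimator is

$$\lambda_x(s)=nm+\|s\|^2-2\sum_{k=1}^m(s_k-s_{k+1})\hat B_k. \tag{8}$$

It depends on the data only through the singular values.

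**Theorem 1.** *Let $0<\alpha<1$, $x=\log\{(2m+6)/\alpha\}$, $z=\log(4/\alpha)$ and*

$$h_\alpha(s)=2\sqrt{nmz}+2z+2\sum_{k=1}^m|s_k-s_{k+1}|\,W_k(x).$$

*Then, for every $n\ge m\ge1$ and every $M$,*

$${\rm P}_M\big(|\lambda_x(s)-L(s)|\le h_\alpha(s)\text{ for all }s\in\mathbb R^m\big)\ge1-\alpha.$$

*Proof.* By Lemmas 3 and 4, with probability at least $1-(m+3)e^{-x}=1-\alpha/2$, we have

$$|\hat B_k-B_k|\le|D_{j(k)}-B_{j(k)}|+|k-j(k)|\max_i|b_i-f(\sigma_i)|\le W_k(x) \tag{9}$$

for all $k$. From (3) and (8),

$$\lambda_x(s)-L(s)=nm-\|Z\|_{\rm F}^2-2\sum_{k=1}^m(s_k-s_{k+1})(\hat B_k-B_k). \tag{10}$$

By Lemma 1, $|nm-\|Z\|_{\rm F}^2|\le2\sqrt{nmz}+2z$ with probability at least $1-\alpha/2$. □

**Corollary 1.** *In the setting of Theorem 1, let $\hat s$ be any random vector, possibly depending on $X$. Then*

$$\{A\in\mathbb R^{n\times m}:\|\hat M_{\hat s}-A\|_{\rm F}^2\le\lambda_x(\hat s)+h_\alpha(\hat s)\}$$

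*is a confidence set for $M$ with coverage probability at least $1-\alpha$.*

*Proof.* Take $s=\hat s$ on the event in Theorem 1. □

## 4 Accuracy of the loss estimator

The quantities $W_k(x)$ are random, and the smallest gap between singular values can be very small. In this section, we show that, with high probability and whatever $M$ is, every index is close to one at which Lemma 3 is accurate.

### 4.1 Spacing of the singular values

We first show that the singular values do not form large clusters. The proof adapts the deletion argument that Erdős et al. (2009) used to bound the eigenvalue density of Wigner matrices.

**Lemma 5.** *Let $r$ be a positive integer and let $M$ be arbitrary.*

*(i) With probability at least $1-m^2e^{-r}$, every closed interval of length $r/(9\sqrt m)$ contains at most $r$ singular values of $X$.*

*(ii) If $n-m\ge r$, then $(n-m)\sum_i\sigma_i^{-2}\le e^3m$ with probability at least $1-me^{-r}$.*

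*Proof.* Let $X_j$ be the $j$th column of $X$, and let $X_{-j}$ be the matrix of the other columns.

(i) We may assume $m>r$. Write $X_{-j}=\sum_{l=1}^{m-1}\tau_lp_lq_l^\top$ for the singular value decomposition, suppressing the dependence on $j$. The singular values interlace: $\sigma_l\ge\tau_l\ge\sigma_{l+1}$. Since $X_j$ is independent of $X_{-j}$, it follows from (6) that, with probability at least $1-m^2e^{-r}$,

$$\sum_{l=i}^{i+r-1}(p_l^\top X_j)^2>e^{-3}r\qquad(1\le j\le m,\ 1\le i\le m-r). \tag{11}$$

Assume (11), fix $i\le m-r$, and put $\delta=\sigma_i-\sigma_{i+r}$. Let $v_{hj}$ be the $j$th coordinate of $v_h$. Since the $v_h$ are unit vectors, we can choose $j$ with $\sum_{h=i}^{i+r}v_{hj}^2\ge r/m$. If $v_h'$ denotes $v_h$ with this coordinate removed, then

$$X_{-j}v_h'+v_{hj}X_j=\sigma_hu_h,\qquad X_{-j}^\top u_h=\sigma_hv_h'.$$

Multiplying these equations by $p_l^\top$ and $q_l^\top$, respectively, and adding them gives

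$$(p_l^\top X_j)\,v_{hj}=(\sigma_h-\tau_l)\,O_{lh},\qquad O_{lh}=p_l^\top u_h+q_l^\top v_h'. \tag{12}$$

Regard (12) as an identity between matrices indexed by $i\le l\le i+r-1$ and $i\le h\le i+r$. The left side has rank one and operator norm greater than $e^{-3/2}r/\sqrt m$. With $c=(\sigma_i+\sigma_{i+r})/2$, the right side equals

$$O\,{\rm diag}(\sigma_h-c)-{\rm diag}(\tau_l-c)\,O.$$

Here $\|O\|_{\rm op}\le2$, and both diagonal matrices have norm at most $\delta/2$. Hence $2\delta>e^{-3/2}r/\sqrt m$. Since $2e^{3/2}<9$, we obtain $\delta>r/(9\sqrt m)$.

(ii) We have $\sum_i\sigma_i^{-2}={\rm tr}(X^\top X)^{-1}=\sum_jd_j^{-2}$, where $d_j$ is the distance from $X_j$ to the column space of $X_{-j}$. By (6), each inequality $d_j^2>e^{-3}(n-m+1)$ fails with probability at most $e^{-r}$. □

### 4.2 Length of the intervals

**Theorem 2.** *For every $n\ge m\ge1$, every $M$ and every $x\ge\log(m+5)$,*

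$${\rm P}_M\Big(\max_kW_k(x)>C\sqrt m\,x\Big)\le e^{-x}.$$

*In particular, in the setting of Theorem 1, with probability at least $1-\alpha/(2m+6)$,*

$$h_\alpha(s)\le2\sqrt{nmz}+2z+C\,{\rm TV}(s)\sqrt m\,\log\frac{2m+6}\alpha\qquad\text{for all }s.$$

*Proof.* Let $r=\lceil4x\rceil\le5x$, $\eta=r/(9\sqrt m)$ and $\kappa=200\sqrt m$. The applicable conclusions of Lemma 5 hold except on an event of probability at most $2m^2e^{-r}\le e^{-x}$. Assume that they hold, and fix $k$.

Let $N(y,t)$ be the number of singular values in $[y-t,y+t]$. We claim that some $y\in[\sigma_k,\sigma_k+\eta]$ satisfies

$$N(y,t)\le\kappa t\qquad\text{for all }t>0. \tag{13}$$

For $t\ge\eta$, Lemma 5 (i) gives $N(y,t)\le r\lceil2t/\eta\rceil\le27\sqrt m\,t$ for every $y$. For $t<\eta$, only singular values in $[\sigma_k-\eta,\sigma_k+2\eta]$ are counted, and there are at most $3r$ of them. The Hardy–Littlewood maximal inequality states that, for a finite measure $\mu$ on $\mathbb R$, the set where $\sup_t\mu([y-t,y+t])/(2t)>c$ has length at most $3\mu(\mathbb R)/c$. Thus the points of $[\sigma_k,\sigma_k+\eta]$ at which (13) fails form a set of length at most $18r/\kappa<\eta$. This proves the claim.

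By (13), $y$ is not a singular value. Let $j<k$ be the number of singular values greater than $y$. Since $\sigma_{j+1},\dots,\sigma_k$ lie in $[\sigma_k,\sigma_k+\eta]$, we have $k-j\le\min(r,m)$. Consequently,

$$(k-j)\rho(x)\le4r\sqrt m+3\sqrt{rm}\sqrt{2x}\le C\sqrt m\,x. \tag{14}$$

It remains to bound $w_j(x)$, and we may assume $j\ge1$. From (13),

$$\sigma_i-y\ge\frac{j-i+1}\kappa\quad(i\le j),\qquad y-\sigma_l\ge\frac{l-j}\kappa\quad(l>j). \tag{15}$$

In particular, $\gamma_j\ge2/\kappa$. Since $y>0$, we also have $\sigma_i\ge(j-i+1)/\kappa$ for $i\le j$. Substituting these bounds into the double sums in $H_j$ and using $\sum_{p,q=1}^m(p+q)^{-2}\le\log2m$, we obtain

$$H_j\le m+(n-m)\sum_{i\le j}\sigma_i^{-2}+6\kappa^2\log2m.$$

If $n-m\ge r$, the middle term is at most $e^3m$ by Lemma 5 (ii). Otherwise it is at most $r\kappa^2\sum_{p\ge1}p^{-2}\le2r\kappa^2$. In either case $H_j\le Cmx$, and therefore $w_j(x)\le C\sqrt m\,x$. Together with (14), this gives $W_k(x)\le C\sqrt m\,x$. □

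### 4.3 Mean squared error

We now evaluate (8) by squared error, the usual criterion in loss estimation.

**Theorem 3.** *Let $x\ge\log(m+5)$. For every $n\ge m\ge1$, every $M$ and every $T\ge0$,*

$$\Big({\rm E}_M\sup_{{\rm TV}(s)\le T}(\lambda_x(s)-L(s))^2\Big)^{1/2}\le\sqrt{2nm}+CT\sqrt m\,x. \tag{16}$$

*Moreover, for any random vector $\hat s$,*

$$\big({\rm E}_M(\lambda_x(\hat s)-L(\hat s))^2\big)^{1/2}\le\sqrt{2nm}+C\big({\rm E}_M{\rm TV}(\hat s)^4\big)^{1/4}\sqrt m\,x. \tag{17}$$

*Proof.* Let $t\ge1$. We keep the estimators $\hat B_k$ defined with $x$, but apply Lemma 3, Lemma 4 and Theorem 2 with $tx$. Note that $w_j(tx)\le tw_j(x)$ and $\rho(tx)\le t\rho(x)$. The first inequality in (9) therefore gives

$$\max_k|\hat B_k-B_k|\le t\max_kW_k(x)\le t\max_kW_k(tx)\le Ct^2\sqrt m\,x,$$

except with probability at most $(m+4)e^{-tx}\le6^{1-t}$. Integrating this tail bound yields

$$\Big({\rm E}_M\max_k|\hat B_k-B_k|^4\Big)^{1/4}\le C\sqrt m\,x.$$

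By (10),

$$|\lambda_x(s)-L(s)|\le\big|nm-\|Z\|_{\rm F}^2\big|+2\,{\rm TV}(s)\max_k|\hat B_k-B_k|.$$

Since ${\rm Var}\|Z\|_{\rm F}^2=2nm$, both assertions follow from the Minkowski and Cauchy–Schwarz inequalities. □

From now on, $\lambda$ denotes $\lambda_x$ with $x=\log(m+5)$. Then (16) gives (2).

### 4.4 Reduced-rank and thresholding estimators

**Corollary 2.** *For every $M$, the following statements hold.*

*(i) Let $\hat\tau$ be any data-dependent threshold with $0\le\hat\tau\le\tau$, where $\tau$ is a constant. Consider hard thresholding, soft thresholding, or the positive-part Efron–Morris form:*

$$\hat s_i=\sigma_i1\{\sigma_i\le\hat\tau\},\qquad\hat s_i=\min(\sigma_i,\hat\tau),\qquad\hat s_i=\min(\sigma_i,\hat\tau^2/\sigma_i).$$

*In each case, the root mean squared error of $\lambda(\hat s)$ is at most $\sqrt{2nm}+C\tau\sqrt m\log2m$.*

*(ii) Let $\hat k$ be any data-dependent rank with $\hat k\ge k_0$, where $0\le k_0<m$ is a constant. For the reduced-rank estimator $\hat s_i=\sigma_i1\{i>\hat k\}$, the root mean squared error of $\lambda(\hat s)$ is at most*

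$$C\big(\sqrt n+\sigma_{k_0+1}(M)\big)\sqrt m\log2m,$$

*where $\sigma_i(M)$ is the $i$th largest singular value of $M$.*

*Proof.* In all cases the sequence $\hat s_1,\dots,\hat s_m$ is nonnegative and unimodal, so ${\rm TV}(\hat s)\le2\max_i\hat s_i$. In (i), the maximum is at most $\tau$. In (ii), it is at most $\sigma_{k_0+1}\le\sigma_{k_0+1}(M)+\|Z\|_{\rm op}$, and ${\rm E}\|Z\|_{\rm op}^4\le Cn^2$ by Lemma 2. Now apply (17). □

## 5 Lower bounds

### 5.1 Optimality up to the logarithm

Both terms of (2) are needed, apart from the logarithm, even for a single vector $s$.

**Theorem 4.** *Let $T\ge0$ and $s=(T,\dots,T)$, so that ${\rm TV}(s)=T$. Every loss estimator $\tilde\lambda(X)$ satisfies*

$$\sup_M{\rm E}_M(\tilde\lambda(X)-L(s))^2\ge2nm+4mT^2.$$

*Proof.* Give $M$ independent ${\rm N}(0,\tau^2)$ entries and put $c=\tau^2/(1+\tau^2)$. Given $X$, the entries of $M-cX$ are independent ${\rm N}(0,c)$ variables. Hence the Bayes risk is

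$${\rm E}\,{\rm Var}(L(s)\mid X)=2nmc^2+4c\,{\rm E}\|(1-c)X-TUV^\top\|_{\rm F}^2.$$

As $\tau\to\infty$, we have $c\to1$ and ${\rm E}\|(1-c)X\|_{\rm F}^2=nm/(1+\tau^2)\to0$. Thus the Bayes risk tends to $2nm+4mT^2$. □

### 5.2 Reduced-rank estimators

Let $n=m$. For soft thresholding at a fixed level $\tau$, Theorem 3.1 of Bellec and Zhang (2021) shows that (5) has mean squared error at most $2m^2+4m\tau^2$, because the estimator is 1-Lipschitz. This is $O(m^2)$ when $\tau=O(\sqrt m)$. One might expect the same rate for reduced-rank estimators. We show that, when the rank is proportional to $m$, no loss estimator attains it.

We use two known results. The second is the central limit theorem for linear statistics of a real Wishart matrix, with the variance expanded in Chebyshev polynomials.

**Lemma 6.** (Chatterjee, 2009) *Let $G$ be a standard normal vector and let $g$ be a polynomial with ${\rm Var}\,g(G)>0$. The total variation distance between $g(G)$ and the normal distribution with the same mean and variance is at most*

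$$\frac{2\sqrt5\,({\rm E}\|\nabla g(G)\|^4)^{1/4}({\rm E}\|\nabla^2g(G)\|_{\rm op}^4)^{1/4}}{{\rm Var}\,g(G)}.$$

**Lemma 7.** (Jonsson, 1982; Lytova and Pastur, 2009) *Let $y_1,\dots,y_m$ be the singular values of $G/\sqrt m$, where $G$ is an $m\times m$ standard normal matrix. As $m\to\infty$, their empirical distribution converges in probability, together with its moments, to the law $\mu$ of $2\cos\theta$, where $\theta$ has density $(4/\pi)\sin^2\theta$ on $[0,\pi/2]$. If $P$ is the even polynomial with $P(2\cos\theta)=\sum_{j=1}^Jc_j\cos2j\theta$, then $\sum_iP(y_i)-{\rm E}\sum_iP(y_i)$ converges in distribution to ${\rm N}(0,\frac12\sum_jjc_j^2)$.*

**Theorem 5.** *Let $n=m$ and let $k=k_m$ satisfy $k/m\to\beta\in(0,1)$. Let $L=\|\hat M-M\|_{\rm F}^2$ be the loss of the reduced-rank estimator $\hat M=\sum_{i\le k}\sigma_iu_iv_i^\top$. Then*

$$\lim_{m\to\infty}\frac1{m^2}\inf_{\tilde\lambda}\sup_{\|M\|_{\rm op}\le3\sqrt m}{\rm E}_M(\tilde\lambda(X)-L)^2=\infty.$$

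The idea is to tilt a normal prior so that the distribution of $X$ changes by a bounded amount, while the posterior mean of $L$ changes by an arbitrarily large multiple of $m$.

*Proof.* Suppose that, along a sequence of values of $m$, there are estimators $\tilde\lambda$ for which the supremum is at most $Km^2$. We work along this sequence and pass to subsequences when needed.

Give $M$ independent standard normal entries. Then $G=X/\sqrt2$ is a standard normal matrix and $M=X/2+Z'$, where $Z'$ is independent of $X$ and has independent ${\rm N}(0,1/2)$ entries. Put $y_i=\sigma_i/\sqrt{2m}$, and define $\theta_*\in(0,\pi/2)$ by $\int_0^{\theta_*}(4/\pi)\sin^2\theta\,d\theta=\beta$.

*Step 1: a statistic and its preimage.* Fix $J\ge3$ and define

$$P(2\cos\theta)=\sum_{j=2}^J\frac{\cos2j\theta_*}j\cos2j\theta,\qquad\xi(X)=\sum_iP(y_i)-{\rm E}\sum_iP(y_i).$$

By Lemma 7, $\xi$ converges in distribution to ${\rm N}(0,S_J)$, where

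$$S_J=\frac12\sum_{j=2}^J\frac{\cos^22j\theta_*}j.$$

Since $0<4\theta_*<2\pi$, the series $\sum_j\cos(4j\theta_*)/j$ converges. Therefore $S_J\to\infty$ as $J\to\infty$.

We construct a polynomial $\zeta(M)$ such that, for fixed $J$,

$${\rm E}[\zeta(M)\mid X]=\xi(X),\qquad{\rm E}\|\nabla\zeta\|_{\rm F}^4=O(1),\qquad{\rm E}\|\nabla^2\zeta\|_{\rm op}^4=O(m^{-4}). \tag{18}$$

Define $Qg(G)={\rm E}[g((G+G')/\sqrt2)\mid G]$, where $G'$ is an independent copy of $G$. Then ${\rm E}[g(M)\mid X]=Qg(G)$. On polynomials of degree at most $2J$, the operator $Q$ is diagonal in the Hermite basis, with eigenvalues $2^{-l/2}$ for $0\le l\le2J$. Its inverse on this space is therefore a polynomial in $Q$ whose coefficients depend only on $J$. Put $\zeta=Q^{-1}\xi_0$, where $\xi_0(G)=\xi(\sqrt2G)$.

Up to a constant, $\xi_0$ is a fixed linear combination of the functions ${\rm tr}\{(G^\top G/m)^j\}$ with $j\le J$. The gradient and Hessian of such a function have norms at most

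$$2j\,(\|G\|_{\rm op}/\sqrt m)^{2j-1}\quad\text{and}\quad\frac{4j^2}m(\|G\|_{\rm op}/\sqrt m)^{2j-2},$$

respectively. By Lemma 2, $\xi_0$ satisfies the moment bounds in (18). By Jensen's inequality, applying $Q$ does not increase these moments. This proves (18).

*Step 2: conditional covariances.* Put

$$\omega=\zeta(M)-\xi(X),\qquad Y=\frac{L-{\rm E}[L\mid X]}m,\qquad R=\hat M-\frac X2.$$

Both $\omega$ and $Y$ have conditional mean zero given $X$. Since $L=\|R-Z'\|_{\rm F}^2$ and $\|R\|_{\rm F}^2=\|X\|_{\rm F}^2/4$,

$${\rm Var}(Y\mid X)=\frac{2\|R\|_{\rm F}^2}{m^2}+\frac12\longrightarrow\frac32$$

in probability.

Next, let $\psi(X)={\rm Var}(\omega\mid X)$. Its derivative in a unit direction $e$ is ${\rm Cov}(\zeta,\partial_e\zeta\mid X)$. The Cauchy–Schwarz inequality and the Gaussian Poincaré inequality in $Z'$ give

$$\|\nabla\psi\|_{\rm F}^2\le{\rm E}[\|\nabla\zeta\|_{\rm F}^2\mid X]\;{\rm E}[\|\nabla^2\zeta\|_{\rm op}^2\mid X].$$

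By (18) and the Poincaré inequality in $X$, we have ${\rm Var}\,\psi\to0$. Since ${\rm E}\psi$ is bounded, $\psi$ converges in probability to a constant along a subsequence.

Finally, Gaussian integration by parts gives ${\rm E}[Z'\zeta\mid X]=\nabla\xi$ and ${\rm Cov}(\|Z'\|_{\rm F}^2,\zeta\mid X)=\Delta\xi$. Therefore

$$\begin{aligned}{\rm Cov}(\omega,Y\mid X)&=\frac{\Delta\xi-2\,{\rm tr}(R^\top\nabla\xi)}m\\&=\frac{\Delta\xi}m+\frac1m\sum_{i=1}^my_iP'(y_i)-\frac2m\sum_{i\le k}y_iP'(y_i).\end{aligned} \tag{19}$$

Under the substitution $y=2\cos\theta$,

$$yP'(y)\,\mu(dy)=\frac4\pi\sum_{j=2}^J\cos2j\theta_*\,\sin2j\theta\,\sin2\theta\,d\theta.$$

This has total integral zero, so the second term of (19) tends to zero in probability. For the first term, the Laplacian formula of Stein (1974), stated as Lemma 4 in Matsuda and Strawderman (2017), gives

$$\frac{\Delta\xi}m=\frac1{m^2}\sum_{i<j}\frac{y_iP'(y_i)-y_jP'(y_j)}{y_i^2-y_j^2}+\frac1{2m^2}\sum_iP''(y_i).$$

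Since $P$ is even, this is a polynomial in $1/m$ and the empirical moments of the $y_i^2$. By Lemmas 2 and 7, it converges in $L^1$ to a constant. That constant is zero, because Stein's identity gives ${\rm E}\Delta\xi=\frac12{\rm E}\sum_iy_iP'(y_i)=o(m)$. Hence (19) converges in probability to

$$\Gamma_J=-\frac8\pi\sum_{j=2}^J\cos2j\theta_*\int_0^{\theta_*}\sin2j\theta\,\sin2\theta\,d\theta.$$

By integration by parts, the integral equals $-\sin2\theta_*\cos(2j\theta_*)/(2j)+O(j^{-2})$. Thus

$$\Gamma_J=\frac8\pi S_J\sin2\theta_*+O(1), \tag{20}$$

where the remainder is bounded uniformly in $J$.

*Step 3: passage to the limit.* As a function of $Z'$, the variable $Y$ has gradient $2(Z'-R)/m$, whose norm has bounded fourth moment, and Hessian $2I/m$. Apply Lemma 6 conditionally on $X$ to each fixed linear combination of $\omega$ and $Y$; if its limiting variance is zero, use Chebyshev's inequality instead. By (18) and Step 2, the conditional characteristic function of $(\omega,Y)$ converges pointwise in probability to that of a nonrandom centered bivariate normal law with covariance $\Gamma_J$.

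Put $A=(\tilde\lambda-{\rm E}[L\mid X])/m$, which is a function of $X$, and let $\Omega=\{\|M\|_{\rm op}\le3\sqrt m\}$. Then ${\rm P}(\Omega)\to1$. Since $\xi+\omega=\zeta(M)$ is a function of $M$, the assumed risk bound implies

$${\rm E}[(A-Y)^2q(\xi+\omega)1_\Omega]\le K\,{\rm E}\,q(\xi+\omega)$$

for every bounded continuous $q\ge0$. Taking $q=1$ shows that $A$ is tight. Along a further subsequence, $(A,\xi,\omega,Y)$ converges in distribution, and we use the same letters for the limit.

By the convergence of the conditional characteristic functions, $(\omega,Y)$ is independent of $(A,\xi)$ in the limit. By Fatou's lemma,

$${\rm E}[(A-Y)^2q(\xi+\omega)]\le K\,{\rm E}\,q(\xi+\omega). \tag{21}$$

Monotone convergence extends (21) to $q(u)=e^{tu}$.

*Step 4: comparison of two priors.* With $q=1$, inequality (21) gives ${\rm E}A^2\le K$. Now take $q(u)=e^{tu}$ with $t=S_J^{-1/2}$, so that $t\xi$ is standard normal. Weighting by $e^{t\omega}/{\rm E}e^{t\omega}$ changes the mean of $Y$ to $t\Gamma_J$ and preserves its independence of $(A,\xi)$. By Jensen's inequality and (21),

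$${\rm E}[(A-t\Gamma_J)^2e^{t\xi-1/2}]\le K.$$

Add the two bounds and restrict the expectations to $\{t\xi\ge1/2\}$. Since $A^2+(A-t\Gamma_J)^2\ge t^2\Gamma_J^2/2$, we obtain

$$2K\ge\frac{\Gamma_J^2}{2S_J}\,{\rm P}({\rm N}(0,1)\ge1/2).$$

This holds for every large $J$ with the same $K$. By (20) and $\sin2\theta_*>0$, the right side tends to infinity as $J\to\infty$, which is a contradiction. □

In the setting of Theorem 5, Corollary 2 (ii) gives the upper bound $Cm^2\log^22m$. Here $({\rm E}_M{\rm TV}(\hat s)^4)^{1/4}=O(\sqrt m)$. Consequently, no loss estimator satisfies (17) with the logarithmic factor $x$ replaced by a constant.

## 6 Concluding remarks

We constructed confidence intervals that hold simultaneously for the losses of all estimators of the form (1), for every mean matrix. The rule that selects the amounts of shrinkage need not be continuous, or even known. Over shrinkage vectors of total variation at most $T$, the root mean squared error of the proposed loss estimator is within a factor of order $\log2m$ of the minimax value. For square matrices and reduced-rank estimators of proportional rank, an unbounded factor over the rate $m$ is necessary, even when the rank is fixed in advance.

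Theorem 5 does not determine how fast this factor grows, so its exact order remains open. We did not optimize the constants in Section 4, which do not enter the computation of the intervals, and we have not examined numerically how conservative the intervals are. Finally, Lemma 3 relies on normality and on the variance being known. Extending it to an estimated variance would make the method applicable to reduced-rank regression with an unknown noise level.
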